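# From Common to Special at the Minimax Rate: Multi-Attribute Learning without Incoherence or Sample-Size Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized attribute learning fits one linear predictor for every attribute and user. Yang, Xu, Cao and Huang (2018) write each predictor as the sum of a sparse common factor, a row-sparse attribute factor, and a user factor that is often zero. Their error bound needs a joint restricted eigenvalue condition, which fails when the first two factors share a feature or when a deviating user has fewer samples than features. We prove that a reweighted version of their convex program attains the minimax in-sample prediction rate without any such condition. For well-conditioned sub-Gaussian features, the upper bound holds for all sample sizes, all numbers of deviating users and all signal magnitudes. The tuning depends on neither the sparsity levels nor the confidence level. We also bound the errors of the three factors outside an exceptional set of attributes. Finally, we show that the multi-task group Lasso misses the rate by an unbounded factor, even when no user deviates.

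## Introduction

People who label visual attributes, such as *shiny* or *formal*, agree broadly but not completely. Different attributes also rely on the same image features. Yang et al. (2018) capture both effects by giving user $j$ of attribute $i$ the weight vector $\theta+p^i+u^{ij}$. Their main theorem bounds the prediction error and the errors of the three factors, following Chen, Zhou and Ye (2011) and Gong, Ye and Zhang (2012). An optimal theory has to overcome two obstacles: 1) the factors need not be identifiable, and 2) individual users and attributes may have very few samples.

Concerning 1), Gu and Banerjee (2016) analyze general superposition models under a structural coherence condition. Asiaee et al. (2018) weaken that condition for common and individual parameters, but still need incoherence and enough samples in every group. Duan and Wang (2023) and Kim (2026) allow arbitrary outlier tasks around one dense centre, and obtain overall errors that are optimal up to logarithms. Their rates do not exploit sparsity or an attribute level. Li and Li (2026) give matching bounds for a different model, in which individual coefficients depart from a shared value.

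Concerning 2), Lounici et al. (2011) obtain nearly minimax rates for the multi-task group Lasso under a restricted eigenvalue condition. That condition also applies to vectors supported on one task, so every task needs enough samples for sparse recovery on its own. For a single sparse regression with corrupted labels, Dalalyan and Thompson (2019), Thompson (2020) and Minsker, Ndaoud and Wang (2022) prove nearly optimal estimation bounds. Their setting corresponds to one attribute and one sample per user.

This paper makes two contributions.

- We prove an oracle inequality for a convex three-factor estimator, with no condition on incoherence, sample sizes, signal magnitudes or the fraction of deviating users. The proof clips the error across attributes and the estimate across features, at levels chosen from the solution.
- For equal group sizes, we show that the resulting rate is minimax up to a constant over the whole parameter range. We also show that the user factor is useful even when its true value is zero: it lets the estimator attain a rate that the group Lasso cannot.

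## Methodology

We first fix notation and define the estimator. We then describe its computation and state the performance bounds.

### Notations

There are $n_a$ attributes and $d$ features. Attribute $i$ has $m_i\ge1$ users, and user $(i,j)$ has a feature matrix $X^{ij}\in\mathbb R^{n_{ij}\times d}$ with $n_{ij}\ge1$. Put
$$n_u=\sum_i m_i,\qquad N_i=\sum_j n_{ij},\qquad N=\sum_iN_i,$$
$$\rho=\min\{1,\ d/\min_{i,j}n_{ij}\},\qquad r_{ij}=\rho n_{ij}.$$
Thus $r_{ij}\ge\min\{n_{ij},d\}$, with equality if all $n_{ij}$ are equal or all are at most $d$.

For $v\in\mathbb R^N$, the blocks of a user and of an attribute are $v^{ij}$ and $v^i$. A set in a subscript, as in $v_J$, means that everything outside the set is replaced by zero.

A matrix $Q\in\mathbb R^{d\times n_a}$ has columns $Q^i$ and rows $Q_l$. The vector $XQ\in\mathbb R^N$ has blocks $X^{ij}Q^i$. We use $\langle Q,Q'\rangle_N=\sum_{l,i}N_iQ_{li}Q'_{li}$ and its norm $\|\cdot\|_N$, also for single rows. The Euclidean norm is $\|\cdot\|$.

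The $h$th largest absolute entry of $x$ is $x_{(h)}$. Similarly, $\|P\|_{(h)}$ is the $h$th largest of the row norms $\|P_l\|_N$, and $\|v^i\|_{(h)}$ is the $h$th largest of the block norms $\|v^{ij}\|$. Finally, $\ell_p(h)=\log(ep/h)$.

### Model Formulation

We observe $y=f+\xi\in\mathbb R^N$, where $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of the features. A triple $W=(\theta,P,U)$, with $P=[p^1,\dots,p^{n_a}]$, predicts
$$f_W^{ij}=X^{ij}(\theta+p^i+u^{ij}).$$
Writing $v^{ij}=X^{ij}u^{ij}$, we solve
$$\min_W\ \tfrac12\|y-f_W\|^2+\lambda_1\Omega_1(\theta)+\lambda_2\Omega_2(P)+\lambda_3\sum_i\Omega_{3,i}(v^i),\tag{P}$$
where
$$\Omega_1(\theta)=\sqrt N\sum_h\sqrt{\ell_d(h)}\,\theta_{(h)},\qquad \Omega_2(P)=\sum_h\sqrt{n_a+\ell_d(h)}\,\|P\|_{(h)},$$
$$\Omega_{3,i}(v^i)=\sum_j\sqrt{r_{ij}}\,\|v^{ij}\|+\sum_h\sqrt{\ell_{m_i}(h)}\,\|v^i\|_{(h)}.$$
Let $\hat W$ be any minimizer and $\hat f=f_{\hat W}$.

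These types of penalty are known. Sorted penalties are due to Bogdan et al. (2015) and Brzyski et al. (2019), and our logarithmic weights follow Bellec, Lecué and Tsybakov (2018). Virouleau et al. (2017) and Thompson (2020) use them for outliers. Penalizing $\|X^{ij}u^{ij}\|$ follows Simon and Tibshirani (2012) and Kim (2026).

For a triple $W$, let $n_\theta$ be the number of nonzero entries of $\theta$. Let $n_p$ be the number of nonzero rows of $P$, or $1$ if $P=0$. Let $K=\{(i,j):u^{ij}\ne0\}$ be the set of deviating users, and $k=|K|$. Define
$$R(W)=n_\theta\log\frac{ed}{n_\theta}+n_p\Big(n_a+\log\frac{ed}{n_p}\Big)+\sum_{(i,j)\in K}r_{ij}+k\log\frac{en_u}{k},\tag{1}$$
where a term with a zero count is zero.

Two propositions provide the benchmarks. A *Gaussian design* has independent $\mathcal N(0,1)$ entries.

**Proposition 1 (Lower Bound).** Let all $m_i$ be equal and all $n_{ij}=n$. Fix $0\le n_\theta\le d$, $1\le n_p\le d$ and $0\le k\le n_u$, and let $R$ be the corresponding value of (1). With probability at least $0.9$ over a Gaussian design,
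$$\inf_{\tilde f}\sup_W\ \mathbb E_\xi\|\tilde f-f_W\|^2\ge c\,\sigma^2\min\{R,N\}.$$
Here $y=f_W+\xi$, the supremum is over triples with at most these counts, and $c>0$ is absolute. The bound also holds for every design in Assumption 1(F) below, with $c=c(L)$.

**Proposition 2 (Failure of the Group Lasso).** Let $m_i=1$ and $n_{ij}=n$. If $d$ is large enough in terms of $n$, the following holds with probability at least $0.9$ over a Gaussian design. For every $\lambda>0$, a minimizer $\tilde P$ of $\frac12\|y-XP\|^2+\lambda\sum_l\|P_l\|$ satisfies
$$\sup_{P^*}\ \mathbb E_\xi\|X\tilde P-XP^*\|^2\ge\sigma^2n(n_a-1).$$
Here $y=XP^*+\xi$, and $P^*$ ranges over matrices with one nonzero entry.

If $n_a\ge\log(ed)$, this example has $R\le2n_a$. The group Lasso then misses the rate $\sigma^2R$ by a factor of order $n$, which can be arbitrarily large.

### Optimization Method

Use the variables $\theta$, $\sqrt{N_i}\,p^i$ and $v^{ij}\in\operatorname{range}X^{ij}$. Then (P) is a convex quadratic plus norms on separate blocks, so a minimizer exists.

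The proximal maps of $\Omega_1$ and $\Omega_2$ apply the sorted-$\ell_1$ proximal map of Bogdan et al. (2015) to entries and to row norms. For $\Omega_{3,i}$, one first soft-thresholds the block norms at levels proportional to $\sqrt{r_{ij}}$ and then applies that map. The accelerated proximal gradient method (Beck and Teboulle 2009) therefore applies as in Yang et al. (2018).

### Theoretical Analysis

Our only design assumption concerns the features of each user separately.

**Assumption 1.** For some $L\ge1$, one of the following holds.

- **(R)** The rows $x$ of all the $X^{ij}$ are independent and centred. For all $q\in\mathbb R^d$, they satisfy $\|\langle x,q\rangle\|_{\psi_2}\le L\|q\|$ and $\mathbb E|\langle x,q\rangle|\ge\|q\|/L$.
- **(F)** The design is fixed, and $\|q\|/L\le\|X^{ij}q\|/\sqrt{n_{ij}}\le L\|q\|$ for all $i,j,q$.

Case (R) allows different distributions for different users and as little as one sample per user. It includes Gaussian rows whose covariance eigenvalues lie between two positive constants.

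**Theorem 1 (Performance Bounds).** Under Assumption 1, choose
$$\lambda_1=\gamma^2\sigma,\qquad\lambda_2=\gamma^4\sigma,\qquad\lambda_3=\gamma\sigma,$$
where $\gamma$ exceeds a constant depending only on $L$. There is $C_*=C_*(L,\gamma)$ such that, for every $t>0$, the following statements hold with probability at least $1-e^{-t}$, simultaneously for all $f$.

(i) For arbitrary $f\in\mathbb R^N$,
$$\|\hat f-f\|\le\inf_W\Big\{\|f_W-f\|+C_*\sigma\sqrt{R(W)+t}\Big\}.\tag{2}$$

(ii) If $f=f_{W^*}$ and $R=R(W^*)$, then
$$\|\hat f-f\|^2\le C_*\sigma^2\big(\min\{R,N\}+t\big).\tag{3}$$

(iii) In case (ii), there is a set $E$ of attributes with $\rho\sum_{i\in E}N_i\le C_*(R+t)$ such that
$$\sum_{i\notin E}N_i\|(\hat\theta+\hat p^i)-(\theta^*+p^{*i})\|^2\le C_*\sigma^2(R+t).\tag{4}$$
If some attribute lies outside $E$, restrict both triples to those attributes. Centre each triple by moving the $N_i$-weighted mean of its $p^i$ into $\theta$, which changes no predictor. Then
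$$\sqrt N\|\hat\theta-\theta^*\|_1+\sqrt{n_a}\sum_l\|\hat P_l-P^*_l\|_N+\sum_{i\notin E,\,j}\sqrt{r_{ij}}\,\|X^{ij}(\hat u^{ij}-u^{*ij})\|\le C_*\sigma(R+t).\tag{5}$$
In particular, $E$ is empty when $\rho\min_iN_i>C_*(R+t)$.

Integrating (3) over $t$ and using Proposition 1, the minimax risk for equal sizes has order
$$\sigma^2\min\Big\{N,\ n_\theta\log\frac{ed}{n_\theta}+n_p\Big(n_a+\log\frac{ed}{n_p}\Big)+k\Big(\min\{n,d\}+\log\frac{en_u}k\Big)\Big\}.$$
One choice of tuning parameters attains it for all $n_\theta,n_p,k$.

**Remark 1.** The bounds of Yang et al. (2018) divide by restricted eigenvalues $\kappa_\theta,\kappa_p,\kappa_{u,a}$. If $\theta^*$ and $P^*$ share a feature, that feature can be moved between them, so $\kappa_\theta=\kappa_p=0$. If a deviating user has $n_{ij}<d$, then $\kappa_{u,a}=0$.

Even when these constants are positive, their unit-column normalization gives $\kappa_\theta\le(\min n_{ij})^{-1/2}$. With their choice $\lambda_1\ge2\sigma n_u\sqrt{dn_u+t}$, their bound on $\|\hat f-f\|^2$ is therefore at least $16\sigma^2n_\theta dn_u^2$. Separate least squares already has risk at most $\sigma^2dn_u$.

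**Remark 2.** Sorting can be dropped at a logarithmic cost if $r_{ij}\ge\log(em_i)$ for all users. Replace $\ell_p(h)$ by $\log(ep)$ in (P). Theorem 1 then holds with $\log(ed)$ and $\log(en_u)$ as the logarithms in (1). Under (F), one may further replace $\|v^{ij}\|$ by $L\sqrt{n_{ij}}\|u^{ij}\|$. For equal sizes, this is exactly the program of Yang et al. with different tuning parameters. The Appendix verifies both claims.

**Remark 3.** The optimality claim concerns total in-sample prediction error, and we do not claim that (4) and (5) are optimal. Tian, Li and Avella Medina (2026) show that decomposition penalties can be suboptimal on individual uncontaminated tasks, which is a different loss. Some exceptional set in (iii) is unavoidable, since $p^i$ is not identifiable when all users of attribute $i$ deviate. Assumption 1 excludes the ill-conditioned designs that Kim (2026) treats in the dense model. We assume that $\sigma$ is known and have not optimized the constants.

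## Conclusion

A convex common-to-special estimator attains the minimax prediction rate without incoherence or sample-size conditions. The user factor has two roles: it models personal opinions, and it limits the influence of attributes whose shared component is poorly estimated. Optimal recovery of the separate factors remains open.

## References

- Asiaee, A.; Oymak, S.; Coombes, K. R.; Banerjee, A. 2018. High dimensional data enrichment: Interpretable, fast, and data-efficient. arXiv:1806.04047.
- Beck, A.; Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- Bellec, P. C.; Lecué, G.; Tsybakov, A. B. 2018. Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.* 46.
- Bogdan, M.; van den Berg, E.; Sabatti, C.; Su, W.; Candès, E. 2015. SLOPE: Adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.
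- Brzyski, D.; Gossmann, A.; Su, W.; Bogdan, M. 2019. Group SLOPE: Adaptive selection of groups of predictors. *JASA* 114.
- Chen, J.; Zhou, J.; Ye, J. 2011. Integrating low-rank and group-sparse structures for robust multi-task learning. *KDD*.
- Dalalyan, A. S.; Thompson, P. 2019. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288.
- Duan, Y.; Wang, K. 2023. Adaptive and robust multi-task learning. *Ann. Statist.* 51.
- Gong, P.; Ye, J.; Zhang, C. 2012. Robust multi-task feature learning. *KDD*.
- Gu, Q.; Banerjee, A. 2016. High dimensional structured superposition models. *NIPS*.
- Kim, S.-J. 2026. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126.
- Li, X.; Li, Z. 2026. Multitask regression with pairwise fusion. arXiv:2609.27280.
- Lounici, K.; Pontil, M.; van de Geer, S.; Tsybakov, A. B. 2011. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.
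- Massart, P. 2007. *Concentration Inequalities and Model Selection*. Springer.
- Minsker, S.; Ndaoud, M.; Wang, L. 2022. Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.
- Simon, N.; Tibshirani, R. 2012. Standardization and the group Lasso penalty. *Statist. Sinica* 22.
- Thompson, P. 2020. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
- Tian, Y.; Li, M.; Avella Medina, M. 2026. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Virouleau, A.; Guilloux, A.; Gaïffas, S.; Bogdan, M. 2017. High-dimensional robust regression and outliers detection with SLOPE. arXiv:1712.02640.
- Yang, Z.; Xu, Q.; Cao, X.; Huang, Q. 2018. From common to special: When multi-attribute learning meets personalized opinions. *AAAI*. arXiv:1711.06867.

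## Appendix

By rescaling, we take $\sigma=1$ throughout.

### Proof of Propositions

**Proof of Proposition 1.** The set of possible means is a cone. We use three standard facts.

1. If it contains a subspace of dimension $q$, the minimax risk is at least $q$.
2. Suppose it contains at least $e^h$ points, $h\ge2$, whose pairwise distances agree up to a constant factor. Then the risk is at least $ch$. This follows from Fano's inequality after scaling the squared diameter to $h/2$.
3. For $1\le s\le p$, there are at least $\exp(c_0s\log(ep/s))$ unit vectors in $\mathbb R^p$ that are $s$-sparse and at mutual distance at least $c_0$. Here $c_0>0$ is absolute. This is the Varshamov–Gilbert bound in its ordinary and sparse forms (Massart 2007, Lemmas 4.7 and 4.10).

Varying $n_p$ fixed rows of $P$ gives, almost surely, a subspace of dimension $\min\{n_pn_a,N\}\ge1$. Cases with $h<2$ below are therefore already covered. Varying $k$ fixed users gives a subspace of dimension $k\min\{n,d\}$.

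Choosing one unit vector in the range of each $X^{ij}$ embeds the $k$-sparse vectors of $\mathbb R^{n_u}$ isometrically in the set of means. Facts 2 and 3 give the bound $ck\log(en_u/k)$.

Finally, let $s=\max\{n_\theta,n_p\}$. The means include $X(q\mathbf 1^\top)$ for every $s$-sparse $q$. Take $\lceil e^h\rceil$ vectors from fact 3, with $h=\min\{c_0s\log(ed/s),N/16\}\ge2$. A Gaussian design multiplies a given distance by a factor in $[\sqrt N/2,2\sqrt N]$, except with probability $2e^{-N/4}$. This holds for all pairs except with probability $2e^{2h-N/4}<0.1$. Under (F), the factor always lies in $[\sqrt N/L,L\sqrt N]$. Fact 2 gives the bound $ch$.

The largest of these four bounds is at least $c\min\{R,N\}$. ∎

**Proof of Proposition 2.** Write $X^i$ for the design of attribute $i$, and $e_l$ for coordinate vectors. Almost surely, any $n$ columns of any $X^i$ are linearly independent. As $d\to\infty$, the first column of $X^1$ lies in the interior of the convex hull of the others with probability tending to one. On that event,
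$$b_0:=\min\{\|q\|_1:X^1q=X^1e_1\}<1.$$

Fix such a design, $\lambda$ and $\xi$. Let $P^*=\beta e_1e_1^\top$ with $\beta\to\infty$. Comparison with an interpolating matrix shows that the optimal value is at most $\lambda\beta b_0+O(1)$. Hence $\tilde P/\beta$ is bounded, and each of its limit points $Q$ satisfies
$$X^1Q^1=X^1e_1,\qquad\sum_l\|Q_l\|\le b_0\le\|Q^1\|_1.$$
It follows that $Q^i=0$ for $i\ge2$ and that $Q^1\ne e_1$. The null vector $Q^1-e_1$ has at least $n+1$ nonzero entries, so $Q^1$ has at least $n$.

For each such entry $l$ and each $i\ge2$, optimality gives, along the convergent subsequence,
$$\langle X^ie_l,\ \xi^i-X^i\tilde P^i\rangle=\lambda\tilde P_{li}/\|\tilde P_l\|\longrightarrow0.$$
These columns span $\mathbb R^n$. Since the limit point was arbitrary, $X^i\tilde P^i\to\xi^i$ for all $i\ge2$. Fatou's lemma completes the proof. ∎

### Proof of the Main Result

Below, $C$ denotes constants that depend only on $L$. In particular, they do not depend on $\gamma$.

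Put $H_p(s)=\sum_{h\le s}\ell_p(h)$ and $\Lambda(s)=sn_a+H_d(s)$. For a set $J$ of users, let $J_i$ be its part in attribute $i$, and define
$$c_i(J)=\sum_{j\in J_i}r_{ij}+H_{m_i}(|J_i|),\qquad c(J)=\sum_ic_i(J).$$
The weights $\ell_p(h)$ are nonincreasing, so $H_p$, $\Lambda$ and $c$ are subadditive. Moreover,
$$\binom ps\le e^{H_p(s)-s},\qquad H_p(s+h)-H_p(s)\le2h\,\ell_p(s+h),\qquad c_i(J)\le3\rho N_i.\tag{6}$$
The first inequality holds because $e^{H_p(s)-s}=p^s/s!$. For the second, sum $\ell_p(s+q)-\ell_p(s+h)\le\log(h/q)$ over $q\le h$, and use $\sum_{q\le h}\log(h/q)\le h$ and $\ell_p\ge1$. The third follows from $H_{m_i}(m_i)\le2m_i$ and $r_{ij}\ge1$.

We need three lemmas. The first collects elementary properties of sorted norms.

**Lemma 1.** Let $\mu_1\ge\dots\ge\mu_p>0$, $|x|_\mu=\sum_h\mu_hx_{(h)}$ and $A(s)=\sum_{h\le s}\mu_h^2$. Let $S$ be a set of $s$ coordinates.

(a) $|x_S|_\mu\le\sqrt{A(s)}\,\|x_S\|$.

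(b) $|x|_\mu-|x_S|_\mu\ge\sum_{h\le p-s}\mu_{s+h}(x_{S^c})_{(h)}\ge|x_{S^c}|_\mu-\sqrt{A(s)}\,\|x_{S^c}\|$.

(c) If $A(h)\le2h\mu_h^2$ for all $h$, and $x_{(1)}=x_{(q)}$, then $\|x\|\le\sqrt{2/A(q)}\,|x|_\mu$.

*Proof.* Part (a) is Cauchy–Schwarz. For (b), assign the first $s$ weights to $S$ and use the rearrangement inequality. Then use $(x_{S^c})_{(h)}\ge(x_{S^c})_{(s+h)}$ and (a).

For (c), assume $x\ge0$ and write it as the integral of the indicators of its level sets. The sorted norm is additive over these layers. Each nonempty layer has some size $h\ge q$. Its Euclidean norm is $\sqrt h$, and its sorted norm is at least $h\mu_h\ge\sqrt{hA(q)/2}$. The triangle inequality gives the claim. ∎

Next define
$$G(Q)=\inf\Big\{\Omega_1(\vartheta)+\sqrt{n_aN}\|\vartheta\|+\Omega_2(P):\ Q=\vartheta\omega^\top+P,\ \omega\in[0,1]^{n_a}\Big\}.$$
This function is positively homogeneous. It does not increase when the columns of $Q$ are multiplied by numbers in $[0,1]$.

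**Lemma 2.** Let $Y(Q)$ be a continuous, positively homogeneous random process with $\|Y(Q)-Y(Q')\|_{\psi_2}\le\kappa\|Q-Q'\|_N$. For $b\ge1$, with probability at least $1-e^{-b}$,
$$|Y(Q)|\le C\kappa\big(G(Q)+\sqrt b\,\|Q\|_N\big)\quad\text{for all }Q.$$

*Proof.* We use Talagrand's comparison inequality in its tail form (Vershynin 2018, Theorems 8.5.5 and 8.6.1). It states that, on a bounded set $\mathcal T\ni0$, with probability at least $1-e^{-b}$,
$$\sup_{\mathcal T}|Y|\le C\kappa\big(w(\mathcal T)+\sqrt b\,\operatorname{rad}\mathcal T\big).$$
The Gaussian width $w$ and the radius are taken in $\|\cdot\|_N$. Choose $\mathcal T=\{Q:G(Q)+\sqrt b\|Q\|_N\le1\}$. By homogeneity, it suffices to prove $w(\mathcal T)\le C$.

Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^q$. The variable $\Xi=d^{-1}2^{-q/2}\sum_le^{\|g_l\|^2/4}$ has mean one. The $h$th largest of the $\|g_l\|^2$ is at most
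$$4\big(q+\log(d/h)+\log\Xi\big)\le4\big(q+\ell_d(h)\big)(1+\Xi).$$
Taking $q=n_a$ shows that the unit ball of $\Omega_2$ has width at most $C$. Taking $q=1$ shows the same, for each fixed $\omega\in[0,1]^{n_a}$, for
$$\mathcal T_\omega=\{\vartheta\omega^\top:\Omega_1(\vartheta)+\sqrt{n_aN}\|\vartheta\|\le1\}.$$

By linearity in $\omega$, the width of $\bigcup_\omega\mathcal T_\omega$ is determined by the $2^{n_a}$ vertices of the cube. Each $\mathcal T_\omega$ has radius at most $n_a^{-1/2}$. Gaussian concentration therefore bounds the width of the union by $C+\sqrt{2\log2}$. Finally, $\mathcal T$ lies in twice the sum of this union and the unit ball of $\Omega_2$. ∎

Let $\Pi$ project each user's block onto the range of $X^{ij}$. Put $\zeta=\Pi\xi$ and $t_0=n_a+t$, and define
$$\chi(J)=\|\zeta_J\|^2+\rho\|\xi_J\|^2,\qquad B_J(Q)=G(Q)+\sqrt{t_0+c(J)}\,\|Q\|_N.$$

**Lemma 3.** With probability at least $1-e^{-t}$, the following hold for all $J$ and $Q$.

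(a) $\chi(J)\le24(t_0+c(J))$.

(b) $\sum_i\sqrt{c_i(J)}\,\|(XQ)^i_J\|\le CB_J(Q)$.

(c) $L^{-1}\sum_{(i,j)\notin J}n_{ij}\|Q^i\|\le\sum_{(i,j)\notin J}\sqrt{n_{ij}}\,\|X^{ij}Q^i\|+CB_J(Q)$.

(d) If $\|\xi^i_{J^c}\|^2\le144N_i$ for every $i$, then $|\langle\xi_{J^c},XQ\rangle|\le CB_J(Q)$.

*Proof.* Set $b_J=3n_a+t+\sum_iH_{m_i}(|J_i|)$, so that $b_J\le3(t_0+c(J))$. By (6),
$$\sum_Je^{-b_J}\le e^{-t}\Big(\frac{e^{-3}}{1-e^{-1}}\Big)^{n_a}\le\frac{e^{-t}}4.$$
It suffices to prove each statement for fixed $J$ with failure probability $e^{-b_J}$.

Given the design, $\chi(J)$ is a Gaussian quadratic form with eigenvalues in $[0,2]$ and trace at most $2\sum_Jr_{ij}$. Thus $\mathbb E e^{\chi(J)/8}\le\exp(\sum_Jr_{ij}/2)$, and Markov's inequality gives (a).

Under (F), part (b) is Cauchy–Schwarz and part (c) is immediate. Part (d) follows from Lemma 2 with $\kappa=C$. Now assume (R).

For (b), let $n_J=\sum_Jn_{ij}$. For each $i$ with $J_i\neq\emptyset$, let $\eta^i$ range over a $1/2$-net of the unit sphere on the samples of $J_i$. The nets can be chosen to give at most $5^{n_J}$ combinations. The left side of (b) is at most twice the maximum of
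$$Y(Q)=\sum_i\sqrt{c_i(J)}\,\langle\eta^i,(XQ)^i_J\rangle.$$
By independence and (6), each such process has $\kappa=C\sqrt\rho$. Apply Lemma 2 with $b=b_J+2n_J$, take a union bound, and use $\rho\le1$ and $\rho n_J\le c(J)$.

For (c), let $Y(Q)$ be the sum of $|\langle x,Q^i\rangle|-\mathbb E|\langle x,Q^i\rangle|$ over the rows $x$ of all users $(i,j)\notin J$. Its terms are independent and centred, so $\kappa=C$. Apply Lemma 2 and $\|X^{ij}Q^i\|_1\le\sqrt{n_{ij}}\|X^{ij}Q^i\|$.

For (d), condition on $\xi$. Under the stated condition, $\langle\xi_{J^c},XQ\rangle$ has $\kappa=C$, and Lemma 2 applies. ∎

**Proof of Theorem 1.** Work on the event of Lemma 3. The rest of the argument is deterministic. First suppose that $f=f_{W^*}$, and let $n_\theta,n_p,K$ refer to $W^*$. Define
$$R_0=H_d(n_\theta)+\Lambda(n_p)+c(K)+t_0,\qquad R_1=\gamma^4R_0,\qquad M=\gamma^8R_0.$$
By (6) and the log-sum inequality, $R_0\le2(R+t)$. Write
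$$\varepsilon=\hat f-f,\qquad z=\Pi(y-\hat f)=\zeta-\varepsilon,\qquad\Delta=(\hat\theta-\theta^*)\mathbf 1^\top+\hat P-P^*.$$
Define the matrix $Z$ by $\langle Z,Q\rangle_N=\langle z,XQ\rangle$.

*Step 1: optimality conditions.* For all $\vartheta$, $Q$ and $v^i$,
$$\langle Z,\vartheta\mathbf 1^\top\rangle_N\le\gamma^2\Omega_1(\vartheta),\qquad\langle Z,Q\rangle_N\le\gamma^4\Omega_2(Q),\qquad\langle z^i,v^i\rangle\le\gamma\Omega_{3,i}(v^i),\tag{7}$$
with equality at $\hat\theta$, $\hat P$ and $\hat v^i$. The last inequality extends from the range of $\Pi$ to all $v^i$, because projection does not increase block norms.

We use that last condition only through two consequences. For every set $J$ of users,
$$\|z^i_J\|\le\gamma\sqrt{2c_i(J)},\qquad\langle z^i_{J^c},\hat v^i\rangle\ge\gamma\Psi_i(J),\tag{8}$$
where
$$\Psi_i(J)=\sum_{j\notin J_i}\sqrt{r_{ij}}\|\hat v^{ij}\|+\sum_{h\le m_i-|J_i|}\sqrt{\ell_{m_i}(|J_i|+h)}\,\|\hat v^i_{J^c}\|_{(h)}.$$
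The first follows by taking $v^i=z^i_J$ and using Lemma 1(a). The second follows from $\langle z^i_{J^c},\hat v^i\rangle\ge\gamma[\Omega_{3,i}(\hat v^i)-\Omega_{3,i}(\hat v^i_J)]$ and Lemma 1(b). Bounded residuals of this kind also underlie the analyses of Dalalyan and Thompson (2019) and Duan and Wang (2023).

Combining (8) with Lemma 3(a) and (b) gives
$$\|\varepsilon_J\|\le C\gamma\sqrt{t_0+c(J)},\qquad|\langle z_J,XQ\rangle|\le C\gamma B_J(Q).\tag{9}$$
Taking all users shows that $\|\varepsilon\|^2\le C\gamma^2(\rho N+t)$. This proves the $N$ part of (3). If $\rho N<2\gamma^2M$, it proves all of (ii), and (iii) holds with $E$ equal to the set of all attributes. From now on assume $\rho N\ge2\gamma^2M$.

*Step 2: removing deviating and noisy users.* Fix a set $J\supseteq K$ that maximizes $\chi(J)-48c(J)$ among supersets of $K$. Comparison with $K$ and Lemma 3(a) give
$$c(J)\le t_0+2c(K)\le2R_0.$$
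For every $J'$ disjoint from $J$, maximality gives
$$\chi(J')\le48\big(c(J\cup J')-c(J)\big).\tag{10}$$
Taking $J'$ to be the remaining users of one attribute, and using (6), verifies the condition of Lemma 3(d).

Fix $i$ and put $\alpha_j=(\|\zeta^{ij}\|^2/48-r_{ij})_+$ for $j\notin J_i$. If $\alpha_{(h)}>0$, apply (10) to the users with the $h$ largest values. By (6), $\alpha_{(h)}\le2\ell_{m_i}(|J_i|+h)$. Rearrangement now gives $\langle\zeta^i_{J^c},\hat v^i\rangle\le10\Psi_i(J)$. For $\gamma\ge20$, (8) implies
$$\langle(z-\zeta)^i_{J^c},\hat v^i\rangle\ge\frac\gamma2\sum_{j\notin J_i}\sqrt{r_{ij}}\|\hat v^{ij}\|.\tag{11}$$

*Step 3: clipping attributes.* Let $E_0$ contain the attributes in which $J$ holds more than half of the samples. Then $\rho\sum_{E_0}N_i\le4R_0$. Let $\tau\ge0$ be the largest number such that
$$\rho\sum_{i\notin E_0:\ \|\Delta^i\|\ge\tau}N_i\ge M.$$
It exists because $\rho N\ge2\gamma^2M$. Set $\omega_i=0$ on $E_0$. Elsewhere, set $\omega_i=1$ if $\|\Delta^i\|\le\tau$ and $\omega_i=\tau/\|\Delta^i\|$ otherwise. Define
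$$D=\operatorname{diag}(\omega),\qquad\Gamma=\Delta D,\qquad g=\|\Gamma\|_N,\qquad E=\{i:\omega_i<1\}.$$
Let $J_E$ contain all users of the attributes in $E$. The construction and (6) give
$$\rho\sum_EN_i\le2M,\qquad\sum_EN_i\le\frac N{\gamma^2},\qquad c(J_E)\le6M,\qquad\|\Gamma^i\|\le\tau\le g\sqrt{\rho/M}.\tag{12}$$

Put
$$\mathcal E^2=\sum_i\omega_i\|\varepsilon^i_{J^c}\|^2,\qquad V_3=\sum_{(i,j)\notin J}\omega_i\sqrt{r_{ij}}\|\hat v^{ij}\|.$$
Outside $J$ we have $\varepsilon^{ij}=X^{ij}\Delta^i+\hat v^{ij}$. Since also $\varepsilon=\zeta-z$,
$$\mathcal E^2+\sum_i\omega_i\langle(z-\zeta)^i_{J^c},\hat v^i\rangle+\langle Z,\Gamma\rangle_N=\langle\xi_{J^c},X\Gamma\rangle+\langle z_J,X\Gamma\rangle.$$
By (9), (11) and Lemma 3(d),
$$\mathcal E^2+\frac\gamma2V_3+\langle Z,\Gamma\rangle_N\le C\gamma B_J(\Gamma).\tag{13}$$

*Step 4: clipping features.* If $\Lambda(d)<R_1$, set $\nu=0$. Otherwise, let $q$ be the smallest integer with $\Lambda(q)\ge R_1$, and set $\nu=\|\hat P\|_{(q)}$. Let $\pi_l=1$ if $\|\hat P_l\|_N\le\nu$, and $\pi_l=\nu/\|\hat P_l\|_N$ otherwise.

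Define $P^\flat_l=\pi_l\hat P_l$ and $V_2=\Omega_2(P^\flat)$. By Lemma 1(c) and (6),
$$\|P^\flat\|_N\le\sqrt{2/R_1}\,V_2.\tag{14}$$
Let $S_P$ be the set of nonzero rows of $P^*$, and put $T=S_P\cup\{l:\pi_l<1\}$. The minimality of $q$ gives $\Lambda(|T|)\le2R_1$. This also holds when $\Lambda(d)<R_1$.

Let $\bar\Delta_l$ be the mean of row $\Delta_l$ under the weights $N_i\omega_i$. These weights sum to at least $N/2$, so $|\bar\Delta_l|\le2\|\Gamma_l\|_N/\sqrt N$. For $l\notin S_P$, define
$$\phi_l=\pi_l(\hat\theta_l-\theta^*_l)+(1-\pi_l)\bar\Delta_l,\qquad\bar P_l=P^\flat_l,\qquad\Gamma'_l=(1-\pi_l)(\Gamma_l-\bar\Delta_l\omega^\top).$$
For $l\in S_P$, define $\phi_l=0$, $\bar P_l=0$ and $\Gamma'_l=\Gamma_l$. Then
$$\Gamma=\phi\omega^\top+\bar PD+\Gamma'.\tag{15}$$
The matrix $\Gamma'$ is supported on the rows in $T$, and $\|\Gamma'\|_N\le3g$. Hence $\Omega_2(\Gamma')\le C\sqrt{R_1}\,g$.

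Put $V_1=\Omega_1(\phi)$. Since $\sum_iN_i\omega_i^2\ge N/2$ and $n_a\le R_1$, (14) and (15) give
$$\sqrt N\|\phi\|\le C\Big(g+\frac{V_2}{\sqrt{R_1}}\Big),\qquad B_J(\Gamma)\le C\big(V_1+V_2+\sqrt{R_1}\,g\big).\tag{16}$$

*Step 5: bounding $\langle Z,\Gamma\rangle_N$ from below.* Write
$$\Gamma=\Gamma'+\bar P+\phi\mathbf 1^\top-Q',\qquad Q'=(\phi\mathbf 1^\top+\bar P)(I-D).$$
We treat the four terms in order.

First, $\Omega_2$ depends only on row norms. Equality in (7) therefore forces $Z_l$ to be a nonnegative multiple of $\hat P_l$ whenever $\hat P_l\ne0$. For $l\notin S_P$, the row $\Delta_l$ differs from $\hat P_l$ by a constant. Thus $\langle Z_l,\Gamma'_l\rangle_N$ is a nonnegative multiple of the variance of $\hat P_l$ under the weights $N_i\omega_i$. Only rows in $S_P$ can contribute negatively, and (7) gives
$$\langle Z,\Gamma'\rangle_N\ge-\gamma^4\sqrt{R_0}\,g=-\sqrt M\,g.\tag{17}$$

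Second, the row norms of $P^\flat$ and $\hat P-P^\flat$ have a common ordering. Hence $\Omega_2(\hat P)=\Omega_2(P^\flat)+\Omega_2(\hat P-P^\flat)$, so (7) is also an equality at $P^\flat$. Removing the rows in $S_P$ and using (14),
$$\langle Z,\bar P\rangle_N\ge\gamma^4\big(V_2-\sqrt{R_0}\,\|P^\flat\|_N\big)\ge\tfrac12\gamma^4V_2.\tag{18}$$

Third, let $S=T\cup\operatorname{supp}\theta^*$. Then $H_d(|S|)\le3R_1$, and $\phi=\hat\theta$ outside $S$. By (7), Lemma 1(a), Lemma 1(b) and (16),
$$\begin{aligned}\langle Z,\phi\mathbf 1^\top\rangle_N&\ge\gamma^2\big[\Omega_1(\hat\theta)-\Omega_1(\hat\theta_S)-\Omega_1(\phi_S)\big]\\&\ge\gamma^2\big[V_1-3\sqrt{3R_1N}\,\|\phi\|\big]\\&\ge\gamma^2V_1-C\gamma^2V_2-C\sqrt M\,g.\end{aligned}\tag{19}$$

Fourth, the columns of $Q'$ vanish outside $E$. By (12), (14) and (16),
$$G(Q')\le C\big(V_1+V_2+\sqrt{R_1}\,g\big),\qquad\|Q'\|_N\le C\Big(\frac g\gamma+\frac{V_2}{\sqrt{R_1}}\Big).$$
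Applying (9) to $J_E$ gives
$$|\langle Z,Q'\rangle_N|\le C\gamma\big(G(Q')+\sqrt M\|Q'\|_N\big)\le C\big(\gamma V_1+\gamma^3V_2+\sqrt M\,g\big).\tag{20}$$

Insert (16)–(20) into (13). The net coefficient of $V_1$ is at least $\gamma^2-C\gamma$, and that of $V_2$ is at least $\gamma^4/2-C\gamma^3$. For sufficiently large $\gamma$,
$$\mathcal E^2+\frac\gamma2(V_1+V_2+V_3)\le C\sqrt M\,g.\tag{21}$$

*Step 6: bounding the clipped error.* Suppose $g>0$, so that $\tau>0$. Apply Lemma 3(c) to $Q^i=(\|\Gamma^i\|/\tau)\Gamma^i$, for which $B_J(Q)\le B_J(\Gamma)$. Every attribute with $\Gamma^i\ne0$ has at least half of its samples outside $J$. For those users, $X^{ij}\Gamma^i=\omega_i(\varepsilon^{ij}-\hat v^{ij})$. Cauchy–Schwarz and $\omega_i^2\le\omega_i$ give
$$\frac{g^2}{2L\tau}\le\frac{g\,\mathcal E}\tau+\frac{V_3}{\sqrt\rho}+C\big(V_1+V_2+\sqrt{R_1}\,g\big).$$
Multiply by $\tau/g$ and use $\tau/g\le\sqrt{\rho/M}$ from (12). With (21), we obtain
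$$g\le C\mathcal E+\frac{C(V_1+V_2+V_3)}{\sqrt M}+\frac{Cg}{\gamma^2}\le C\mathcal E+\frac{Cg}\gamma.$$
For sufficiently large $\gamma$, this yields $g\le C\mathcal E$. Substituting into (21),
$$\mathcal E^2+g^2+V_1+V_2+V_3\le CM.\tag{22}$$
If $g=0$, (22) follows directly from (21).

*Step 7: conclusions.* By (9), (12) and (22),
$$\|\varepsilon\|^2\le\mathcal E^2+\|\varepsilon_{J\cup J_E}\|^2\le C\gamma^2M.$$
This completes (3). The bound on $E$ is in (12), and the left side of (4) is at most $g^2$.

For (5), put $Q''=\bar PD+\Gamma'$. Then $\Omega_2(Q'')\le CM$, and $\Delta^i=\phi+(Q'')^i$ outside $E$. Let $\bar q$ be the $N_i$-weighted mean of the columns of $Q''$ outside $E$. It satisfies $|\bar q_l|\le\sqrt{2/N}\|Q''_l\|_N$.

After centring, the error in $\theta$ is $\phi+\bar q$, and
$$\sqrt N\|\phi+\bar q\|_1\le V_1+\sqrt2\,\Omega_2(Q'')\le CM.$$
Restriction and centring do not increase row norms, so the second term of (5) is at most $\Omega_2(Q'')$. Outside $E$, we have $\hat v^{ij}-v^{*ij}=\varepsilon^{ij}-X^{ij}\Gamma^i$. By Cauchy–Schwarz and Lemma 3(b), the third term is at most
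$$V_3+\sqrt{c(J)}\,\|\varepsilon\|+CB_J(\Gamma)\le CM.$$
This proves (iii).

Finally, let $f$ be arbitrary. The map $y\mapsto\hat f(y)$ is the proximal map of the closed convex function that assigns to each prediction vector its least penalty. Hence $y\mapsto y-\hat f(y)$ is $1$-Lipschitz. For every $W$,
$$\|\hat f(f+\xi)-f\|\le\|\hat f(f_W+\xi)-f_W\|+\|f_W-f\|.$$
The event of Lemma 3 does not depend on $W$, so (3) bounds the first term on the right. This proves (2). ∎

**Verification of Remark 2.** The proof uses only that the weights $\ell_p(h)$ are nonincreasing, are at least $\log(ep/h)$, and satisfy (6). The constant weights $\log(ep)$ have these properties when $r_{ij}\ge\log(em_i)$. They give $R_0\le2(R+t)$ with the modified logarithms.

Under (F),
$$\|X^{ij}u\|\le L\sqrt{n_{ij}}\|u\|\le L^2\|X^{ij}u\|.$$
With the unsorted penalty on $L\sqrt{n_{ij}}\|u^{ij}\|$, the optimality conditions for each user therefore give (8), with an extra factor $L^2$ in its first inequality. That factor is absorbed into $C$, and the rest of the proof is unchanged. ∎
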